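\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Depth-Independent Error Bounds for the Hierarchical SVD of Randomly Partitioned Incoherent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hierarchical SVD of Iwen and Ong merges rank $d$ truncated SVDs along a balanced tree. In this paper it is analyzed when each column of the input is sent to an independent, uniformly random leaf. If the blocks are large enough relative to the ridge leverage scores of the input, the expected error is shown to be bounded independently of the number of levels, without any spectral gap. Under such a block size condition, the errors in the singular values and in well separated singular subspaces are of fourth and third order in $\sigma_{d+1}$, up to a term that is exponentially small in the block size. For an arbitrary matrix, it is shown that the number of levels in the error bound can be replaced by the logarithm of a coherence parameter. Examples on binary trees, with $d$ proportional to that logarithm, show that this dependence cannot be improved.
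\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\mathbb{C}^{D\times N}$, $N\ge D$, have the singular value decomposition (SVD)
\[
A=U\Sigma V^*,
\]
with singular values $\sigma_1\ge\dots\ge\sigma_D$, and let $(A)_k$ be a best rank $k$ approximation of $A$. When the columns of $A$ are spread over many processors, the leading parts of $U$ and $\Sigma$ can be approximated by the hierarchical algorithm of Iwen and Ong \cite{IO}. The columns are split into $M=n^q$ blocks, and each block is replaced by its $d$ leading scaled left singular vectors. Groups of $n$ results are then concatenated and truncated in the same way, until a single $D\times d$ matrix $U'\Sigma'$ remains. What has been lost is the positive semidefinite matrix
\[
\Delta=AA^*-U'(\Sigma')^2U'^*.
\]
Related methods are used in model reduction, low-rank approximation and federated learning \cite{HLR,VR,GMCM}.

The available error bounds deteriorate with the depth $q$. Theorem~3 of \cite{IO} bounds the Frobenius error by $((1+\sqrt2)^{q+1}-1)\|A-(A)_d\|_{\rm F}$. Himpe, Leibner and Rave \cite{HLR} bound the squared error by the sum of the squared local errors, and so divide their local tolerances by the square root of the depth. For $q=1$, a rank $d=O(k/\epsilon)$ yields a $(1+\epsilon)$-optimal rank $k$ approximation \cite{FSS,BKLW}. Combining these ideas gives
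\begin{equation}\label{eq:worst}
\|\Delta\|\le(q+1)\,\tau_k,\qquad \tau_k:=\frac{\|A-(A)_k\|_{\rm F}^2}{d+1-k},\qquad 1\le k\le d;
\end{equation}
see Lemma~\ref{lem:det}. The factor $q+1$ can be removed by changing the algorithm. Frequent Directions \cite{Lib,GLPW} shrinks the retained singular values at each merge and has covariance error at most $\tau_k$, although plain truncation was often more accurate in the streaming experiments of \cite{DGP}. For random data, one-level aggregation has been analyzed under a spectral gap \cite{FWWZ}, and sequential truncation of Gaussian data has been analyzed with a bound that is polynomial in the number of blocks \cite{EHG}. Errors of sequential truncation that are quadratic in the discarded part are derived in \cite{CGV}.

The experiments in \cite{IO} suggest that much more is true. Their low-rank test matrices have random right singular vectors, so that all blocks resemble one another. The reported errors remain tiny at eight levels, and they fall much faster than the tail of the spectrum does. This leads to the question studied here: \emph{if the columns are dealt to the blocks at random, does the error still accumulate from level to level?}

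We show that only the first few levels count. Fix $\lambda\ge\sigma_{d+1}^2$, and let $d_\lambda$ and $\mu_\lambda$ be the effective dimension and the coherence of $A$ at scale $\lambda$ (Definition~\ref{def:coh}). Suppose that the average block size satisfies
\begin{equation}\label{eq:size}
N/M\ \ge\ 20\,\mu_\lambda d_\lambda\log(8d_\lambda+8).
\end{equation}
Then, for an absolute constant $K$ and for every $q$,
\begin{equation}\label{eq:intro}
\E\Delta\ \preceq\ K\lambda^2(AA^*+\lambda I)^{-1}+K\eta\lambda I,\qquad \eta=\exp\Big(-\frac{N/M}{20\mu_\lambda d_\lambda}\Big).
\end{equation}
Thus the expected loss is $O(\lambda)$ in every fixed direction, and the bound improves as the direction gets stronger. With $\lambda=\tau_k$ this gives the low-rank approximation guarantee of Frequent Directions, in expectation and up to a constant in the excess error. With $\lambda=\sigma_{d+1}^2$ it gives the fourth and third order errors mentioned in the abstract. Without \eqref{eq:size} we prove $\|\E\Delta\|\le(7h+K)\tau_k$, where $h$ is the first level at which a node receives, on average, as many columns as \eqref{eq:size} demands for $\lambda=\tau_k$. The number $h$ is logarithmic in the coherence, and a term of order $h$ is necessary for $n=2$ if $d$ may grow in proportion to $h$. We know of no earlier error bound for multilevel merging by plain truncation that is uniform in the depth.

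Section~\ref{sec:main} describes the randomized algorithm and proves the upper bounds. Section~\ref{sec:lower} constructs the matrices for which a random partition does not help, and Section~\ref{sec:end} records the limits of the analysis.

\section{A Randomly Partitioned (Hierarchical) SVD Approach}
\label{sec:main}

The analysis rests on one observation: the part discarded at a node is orthogonal to the part retained there. A direction that is prominent in the \emph{average} sketch of a level can therefore be damaged only where a sketch deviates from that average. Such deviations have two sources, the sampling of the columns and the earlier truncations. We show that both are damped geometrically on the way up the tree, and that the remaining terms telescope.

\subsection{Mathematical Preliminaries}

Let $a_1,\dots,a_N$ be the columns of $A$, let $u_1,\dots,u_D$ be its left singular vectors, and put $C=AA^*$. The orthogonal projector onto the span of $u_1,\dots,u_k$ is $P_k$. We assume $\rank A>d$, since the algorithm is exact otherwise \cite[Theorem~1]{IO}. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. The letter $K$ denotes an absolute constant whose value may change from line to line.

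\begin{definition}\label{def:coh}
For $\lambda>0$ put $L=C+\lambda I$ and
\[
d_\lambda=\tr(CL^{-1}),\qquad \ell_\lambda=\max_i a_i^*L^{-1}a_i,\qquad \mu_\lambda=\frac{N\ell_\lambda}{d_\lambda},\qquad \gamma_\lambda=20M\ell_\lambda\log(8d_\lambda+8).
\]
Let $h_\lambda$ be the least integer $h\ge0$ with $\gamma_\lambda\le n^h$, and let $\eta=\exp(-1/(20M\ell_\lambda))$.
\end{definition}

The numbers $a_i^*L^{-1}a_i$ are the ridge leverage scores \cite{AM,CMM}, and they sum to $d_\lambda$. Condition \eqref{eq:size} says that $\gamma_\lambda\le1$. It implies $\eta\le1/8$.

\begin{remark}
The choice $\lambda=\tau_k$ satisfies $\lambda\ge\sigma_{d+1}^2$ and $d_\lambda\le k+\|A-(A)_k\|_{\rm F}^2/\lambda=d+1$. For bounded coherence, \eqref{eq:size} then asks for only $O(d\log(d+1))$ columns per block, whatever $D$ and $q$ are.
\end{remark}

\begin{remark}
If $V$ is Haar distributed, then $(a_i^*L^{-1}a_i)^{1/2}$ is a $1$-Lipschitz function of a uniformly random unit vector, with mean square $d_\lambda/N$. Concentration on the sphere and a union bound give $\mu_\lambda d_\lambda\le K(d_\lambda+\log N)$ with probability at least $1-1/N$, for any spectrum.
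\end{remark}

We will use the following Bernstein inequality, which is due to Minsker, in the form given in \cite[Theorem~7.7.1]{Tropp}. Let $X_i$ be independent centered Hermitian matrices with $\|X_i\|\le R$ and $\sum_i\E X_i^2\preceq S$. Then
\begin{equation}\label{eq:bern}
\Prob\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le4\,\frac{\tr S}{\|S\|}\exp\Big(\frac{-t^2/2}{\|S\|+Rt/3}\Big)\qquad\text{for }t\ge\|S\|^{1/2}+R/3.
\end{equation}

\subsection{The Hierarchical SVD with Random Blocks}

Consider the complete $n$-ary tree, $n\ge2$, with $M=n^q$ leaves. The leaves form level $0$ and the root forms level $q$. Apart from its first line, Algorithm~\ref{alg} is the algorithm of \cite{IO}. Blocks with fewer than $d$ columns are padded with zeros. Ties between singular values are resolved by any fixed rule that depends only on the Gram matrix $BB^*$ of the matrix $B$ being truncated.

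\begin{algorithm}
\caption{The $q$-level hierarchical SVD with a random partition.}
\label{alg}
\begin{algorithmic}[1]
\STATE Send each column of $A$ to an independent, uniformly random leaf.
\STATE At each leaf, keep the $d$ leading left singular vectors of the block, scaled by their singular values.
\FOR{$p=1,\dots,q$}
\STATE At each node of level $p$, concatenate the outputs of the $n$ children, and keep the $d$ leading scaled left singular vectors of the result.
\ENDFOR
\STATE Return the output $U'\Sigma'$ of the root.
\end{algorithmic}
\end{algorithm}

It is convenient to work with normalized Gram matrices. For a node $v$ of level $p$, let $C_v$ be $n^{q-p}$ times the sum of $a_ia_i^*$ over the columns sent to leaves below $v$, so that $\E C_v=C$. Let $H_v=C_v$ at a leaf, and let $H_v$ be the average of $G_{v'}$ over the children $v'$ of $v$ otherwise, where
\[
G_v=(H_v)_d,\qquad E_v=H_v-G_v,\qquad \Delta_v=C_v-G_v.
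\]
Both $G_v$ and $E_v$ are positive semidefinite, and $E_vG_v=0$. All nodes of one level give these matrices the same distribution. At the root we omit the subscript, so $G=U'(\Sigma')^2U'^*$ and $\Delta=C-G$. Let $\mathcal D_j(v)$ be the set of the $n^{p-j}$ nodes of level $j$ in the subtree rooted at $v$. Induction on $p$ gives
\begin{equation}\label{eq:sum}
\Delta_v=\sum_{j=0}^pn^{j-p}\sum_{w\in\mathcal D_j(v)}E_w,\qquad G_v\preceq H_v\preceq C_v.
\end{equation}

Let $\sigma_j'$ be the computed singular values, and let $P_k'$ project onto the first $k$ columns of $U'$. We treat the projection error and the error measure of \cite[Theorem~3]{IO} together by setting
\[
\mathcal E_k=\max\Big\{\|A-P_k'A\|_{\rm F}^2,\ \min_{W\text{ unitary}}\big\|[\,U'\Sigma'\,|\,0\,]-AW\big\|_{\rm F}^2\Big\}.
\]
The first lemma collects what holds for every partition. Its arguments are standard; compare \cite{BKLW,GLPW,HLR}.

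\begin{lemma}\label{lem:det}
Let $1\le k\le d$. For every partition and every level $j$, the average of $\|E_w\|$ over the nodes $w$ of level $j$ is at most $\tau_k$. In particular \eqref{eq:worst} holds. Moreover,
\begin{equation}\label{eq:Ek}
\mathcal E_k\le\|A-(A)_k\|_{\rm F}^2+\tr(P_k\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue. Then
\[
\|E_w\|=\lambda_{d+1}(H_w)\le\lambda_{d+1}(C_w)\le\frac{\sum_{i>k}\lambda_i(C_w)}{d+1-k}\le\frac{\tr((I-P_k)C_w)}{d+1-k},
\]
and the matrices $C_w$ of one level average to $C$. This proves the first claim, and \eqref{eq:worst} follows from \eqref{eq:sum}.

Next, $\tr(P_k'C)\ge\tr(P_k'G)\ge\tr(P_kG)=\tr(P_kC)-\tr(P_k\Delta)$, which bounds the first term of $\mathcal E_k$. The matrices $A$ and $[\,U'\Sigma'\,|\,0\,]$ equal $[\,C^{1/2}\,|\,0\,]$ and $[\,G^{1/2}\,|\,0\,]$ up to unitary factors on the right. Since $G^{1/2}\preceq C^{1/2}$, the second term is at most
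\[
\|C^{1/2}-G^{1/2}\|_{\rm F}^2\le\tr\Delta\le\tr((I-P_k)C)+\tr(P_k\Delta).\qedhere
\]
\end{proof}

\subsection{Theoretical Justification}

Different subtrees are not independent, because a column sent to one of them is missing from the others. The next lemma shows that this dependence is mild. Call a random vector \emph{local at $w$} if it is determined by the contents of the leaves below $w$. Part (a) is an instance of Witsenhausen's tensorization of maximal correlation \cite{Wit}; we include a direct proof.

\begin{lemma}\label{lem:corr}
(a) Let $w\ne w'$ be nodes of level $j<q$, and put $\pi=n^{j-q}$. If $f$ and $f'$ are centered, and local at $w$ and $w'$ respectively, then
\[
|\E\langle f,f'\rangle|\le\frac{\pi}{1-\pi}\big(\E\|f\|^2\,\E\|f'\|^2\big)^{1/2}.
\]
(b) Let $v$ have level $p$. For $j\le p$ and $w\in\mathcal D_j(v)$, let $f_w$ be local at $w$ with $\E\|f_w\|^2\le s_j^2$. Then $F=\sum_{j=0}^pn^{j-p}\sum_{w\in\mathcal D_j(v)}f_w$ satisfies
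\[
\E\|F-\E F\|^2\le7\sum_{j=0}^pn^{-(p-j)/2}s_j^2.
\]
\end{lemma}

\begin{proof}
(a) First let $g,g'$ be centered functions of a single random leaf. Suppose that $g$ equals a constant $b$ on the leaves not below $w$, and that $g'$ equals a constant $b'$ on the leaves not below $w'$. Then $\langle g-b,g'-b'\rangle$ vanishes identically, so $\E\langle g,g'\rangle=-\langle b,b'\rangle$. As $g$ is centered, the Cauchy--Schwarz inequality gives
\[
(1-\pi)^2\|b\|^2\le\pi\big(\E\|g\|^2-(1-\pi)\|b\|^2\big),
\]
that is, $\|b\|^2\le\frac{\pi}{1-\pi}\E\|g\|^2$. The same holds for $b'$, which proves the claim for $g,g'$.

In general, reveal the leaves of the columns one at a time, and write $f=\sum_ig_i$ and $f'=\sum_ig_i'$ as sums of martingale differences. Given the first $i-1$ leaves, the pair $g_i,g_i'$ has the form just treated. Since $\E\langle f,f'\rangle=\sum_i\E\langle g_i,g_i'\rangle$, the claim follows from the Cauchy--Schwarz inequality.

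(b) We may center the $f_w$. A level has $1/\pi$ nodes, and $(1/\pi-1)\frac{\pi}{1-\pi}=1$. Hence (a) gives $\E\|\sum_wf_w\|^2\le2\sum_w\E\|f_w\|^2$ within each level, and the $j$th term of $F$ has mean square at most $2n^{j-p}s_j^2$. The Minkowski and Cauchy--Schwarz inequalities now give
\[
\E\|F\|^2\le2\Big(\sum_jn^{-(p-j)/2}s_j\Big)^2\le\frac{2}{1-2^{-1/2}}\sum_jn^{-(p-j)/2}s_j^2.\qedhere
\]
\end{proof}

From now on fix $\lambda\ge\sigma_{d+1}^2$, and write $h=h_\lambda$. We measure how well a node $v$ of level $p$ represents the whole matrix by
\[
\varepsilon_v=\|L^{-1/2}(C_v-C)L^{-1/2}\|,\qquad \chi_v=\mathbf 1\{\varepsilon_v\le1/2\},
\]
and we put $\delta_p=(\E\varepsilon_v^2)^{1/2}$ and $\beta_p=\E[(1-\chi_v)\varepsilon_v^2]\le\delta_p^2$. The following estimates are the usual ones for ridge leverage sampling \cite{CMM}.

\begin{lemma}\label{lem:conc}
For all $p$, $\delta_p\le Kn^{h-p/2}$. If $\gamma_\lambda\le1$, then also $\beta_p\le\eta^{n^p}$.
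\end{lemma}

\begin{proof}
Let $b_i=L^{-1/2}a_i$, let $\xi_i$ indicate that column $i$ lies below $v$, and put $X_i=(n^{q-p}\xi_i-1)b_ib_i^*$. Then $\varepsilon_v=\|\sum_iX_i\|$. With $\alpha=M\ell_\lambda n^{-p}$ we have $\|X_i\|\le\alpha$ and $\sum_i\E X_i^2\preceq\alpha CL^{-1}$. Raising the top eigenvalue of $CL^{-1}$ to $1$ produces an upper bound $S$ with $\|S\|=\alpha$ and $\tr S\le\alpha(d_\lambda+1)$. Put $\Lambda=\log(8d_\lambda+8)\ge2$. Applying \eqref{eq:bern} to $\pm X_i$ gives
\[
\Prob(\varepsilon_v\ge t)\le\exp\Big(\Lambda-\frac{t^2}{2\alpha(1+t/3)}\Big),\qquad t\ge\sqrt\alpha+\alpha/3.
\]
Integration yields $\delta_p^2\le K(\alpha\Lambda+\alpha^2\Lambda^2)$. Since $20\alpha\Lambda=\gamma_\lambda n^{-p}\le n^{h-p}$, the first claim follows.

If $\gamma_\lambda\le1$, then $\Lambda\le1/(20\alpha)$ and $\alpha\le1/40$. For $t\ge1/2$ the exponent is then at most $t/(10\alpha)-t/(5\alpha)$. Therefore
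\[
\beta_p\le\tfrac14e^{-1/(20\alpha)}+\int_{1/2}^\infty2te^{-t/(10\alpha)}\,dt=\big(\tfrac14+10\alpha+200\alpha^2\big)e^{-1/(20\alpha)}\le\eta^{n^p}.\qedhere
\]
\end{proof}

Since $H_v\preceq C_v\preceq C+\varepsilon_vL$ and $\sigma_{d+1}^2\le\lambda$, we have
\begin{equation}\label{eq:thresh}
\|E_v\|\le(1+2\varepsilon_v)\lambda.
\end{equation}
The right side is at most $2\lambda$ if $\chi_v=1$, and at most $4\varepsilon_v\lambda\le8\varepsilon_v^2\lambda$ otherwise. Writing $E_p'=\E[\chi_vE_v]$, we obtain for every fixed vector $y$
\begin{equation}\label{eq:split}
\E E_v\preceq E_p'+8\lambda\beta_pI,\qquad \E\|E_vy\|^2\le2\lambda\,y^*E_p'y+16\lambda^2\beta_p\|y\|^2.
\end{equation}

So far each level is only known to lose $E_p'\preceq2\lambda I$. The next lemma is the main step of the paper. It shows that all levels from $7h$ upward together obey a bound of the same order. Its proof uses the resolvent of the mean sketch as a potential, in the spirit of the barrier functions of \cite{BSS}.

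\begin{lemma}\label{lem:key}
For every $\lambda\ge\sigma_{d+1}^2$,
\[
\sum_{7h\le p\le q}E_p'\ \preceq\ K\lambda^2(\lambda I+\E G)^{-1}\ \preceq\ K\lambda I.
\]
\end{lemma}

\begin{proof}
For a node $v$ of level $p$ put
\[
Y_p=\lambda I+\E G_v=L-\E\Delta_v,\qquad Y_{-1}=L,\qquad Z_p=Y_p^{-1}.
\]
Then $Y_p\succeq\lambda I$. By \eqref{eq:sum}, the $Z_p$ increase with $p$, and $Y_{j-1}\succeq Y_p+E_j'$ for $0\le j\le p$. We also have $E_j'\preceq2\lambda I\preceq2Y_p$. Applying the inequality $t\le3t/(1+t)$, valid on $[0,2]$, to the matrix $Z_p^{1/2}E_j'Z_p^{1/2}$ gives
\begin{equation}\label{eq:res}
Z_pE_j'Z_p\preceq3\big(Z_p-(Y_p+E_j')^{-1}\big)\preceq3(Z_p-Z_{j-1}).
\end{equation}
We also need a crude bound on the accumulated loss. By \eqref{eq:sum}, \eqref{eq:thresh} and Lemma~\ref{lem:conc},
\[
\kappa_p:=\Big(\E\big(1+\|\Delta_v\|/\lambda\big)^2\Big)^{1/2}\le1+\sum_{j=0}^p(1+2\delta_j)\le K(p+1)n^h.
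\]

Fix a vector $x$ and put $y=Z_px$. Since $\lambda I\preceq Y_p$ and $L=Y_p+\E\Delta_v\preceq\kappa_pY_p$,
\begin{equation}\label{eq:y}
\lambda\|y\|^2\le x^*Z_px,\qquad y^*Ly\le\kappa_p\,x^*Z_px.
\end{equation}
From $C_v=G_v+\Delta_v$ we get the identity
\[
x=Y_py=G_vy+\lambda y+(\Delta_v-\E\Delta_v)y-(C_v-C)y.
\]
Multiplication by $E_v^{1/2}$ annihilates the first term. Hence
\[
x^*E_p'x=\E\big[\chi_v\|E_v^{1/2}x\|^2\big]\le3(T_1+T_2+T_3),
\]
where $T_1,T_2,T_3$ are the values of $\E[\chi_v\|E_v^{1/2}z\|^2]$ with $z$ equal to each of the three remaining terms.

For the first of these, \eqref{eq:res} gives
\[
T_1=\lambda^2y^*E_p'y\le3\lambda^2x^*(Z_p-Z_{p-1})x.
\]

The second term comes from the earlier truncations. Apply Lemma~\ref{lem:corr}(b) to $f_w=E_wy$, and then use \eqref{eq:split}, \eqref{eq:res} and \eqref{eq:y}:
\begin{align*}
T_2\le2\lambda\,\E\|(\Delta_v-\E\Delta_v)y\|^2
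&\le14\lambda\sum_{j=0}^pn^{-(p-j)/2}\big(2\lambda\,y^*E_j'y+16\lambda^2\delta_j^2\|y\|^2\big)\\
&\le14\lambda^2\sum_{j=0}^pn^{-(p-j)/2}\,x^*\big(6(Z_p-Z_{j-1})+16\delta_j^2Z_p\big)x.
\end{align*}

The third term comes from sampling. If $\chi_v=1$, then $L\preceq2(C_v+\lambda I)=2(G_v+\Delta_v+\lambda I)$. Using $E_v^{1/2}G_v=0$ once more, we find $\|E_v^{1/2}LE_v^{1/2}\|\le4\lambda(\lambda+\|\Delta_v\|)$. Moreover,
\[
\|E_v^{1/2}(C_v-C)y\|^2\le\|E_v^{1/2}LE_v^{1/2}\|\,\varepsilon_v^2\,y^*Ly.
\]
Since $\chi_v\varepsilon_v\le1/2$, the Cauchy--Schwarz inequality and \eqref{eq:y} give
\[
T_3\le2\lambda^2\,\E\big[(1+\|\Delta_v\|/\lambda)\varepsilon_v\big]\,y^*Ly\le2\lambda^2\kappa_p^2\delta_p\,x^*Z_px.
\]

As $x$ was arbitrary, we have shown that
\begin{equation}\label{eq:level}
E_p'\preceq K\lambda^2\Big(\sum_{t=0}^pn^{-t/2}(Z_p-Z_{p-t-1})+\zeta_pZ_q\Big),
\end{equation}
where, by Lemma~\ref{lem:conc},
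\[
\zeta_p=\sum_{j=0}^pn^{-(p-j)/2}\delta_j^2+\kappa_p^2\delta_p\le K(p+1)^2n^{3h-p/2}.
\]
For $p\ge7h$ this is at most $K(p+1)^22^{-p/14}$, which is summable. For each fixed $t$ the differences in \eqref{eq:level} are positive semidefinite and telescope:
\[
\sum_{p=t}^q(Z_p-Z_{p-t-1})\preceq(t+1)Z_q.
\]
Since $\sum_t(t+1)2^{-t/2}<\infty$, summing \eqref{eq:level} over $7h\le p\le q$ gives the bound $K\lambda^2Z_q$.
\end{proof}

When the leaves satisfy \eqref{eq:size}, Lemma~\ref{lem:key} covers the whole tree. It then yields \eqref{eq:intro}, together with a bound on the second moment.

\begin{thm}\label{thm:main}
Let $\lambda\ge\sigma_{d+1}^2$, and suppose that $\gamma_\lambda\le1$. Then, for all $n\ge2$ and $q\ge1$, Algorithm~\ref{alg} satisfies
\[
\E\Delta\preceq K\lambda\big(\lambda(AA^*+\lambda I)^{-1}+\eta I\big),\qquad
\E[\Delta^2]\preceq K\lambda^2\big(\lambda(AA^*+\lambda I)^{-1}+\eta I\big).
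\]
\end{thm}

\begin{proof}
Here $h=0$, and $\sum_p\beta_p\le2\eta$ by Lemma~\ref{lem:conc}. By \eqref{eq:sum}, \eqref{eq:split} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:boot}
\E\Delta\preceq K\lambda^2(\lambda I+\E G)^{-1}+16\eta\lambda I.
\end{equation}
In particular $\E\Delta\preceq K_1\lambda I$ for an absolute constant $K_1$. It follows that
\[
L=\lambda I+\E G+\E\Delta\preceq(1+K_1)(\lambda I+\E G).
\]
Inverting this and substituting into \eqref{eq:boot} proves the first bound. For the second, Lemma~\ref{lem:corr}(b) at the root and \eqref{eq:split} give
\[
\E\|\Delta x\|^2\le\|(\E\Delta)x\|^2+7\sum_{j=0}^q\big(2\lambda\,x^*E_j'x+16\lambda^2\beta_j\|x\|^2\big)\le(K_1+14)\lambda\,x^*(\E\Delta)x+K\eta\lambda^2\|x\|^2.
\]
Now apply the first bound.
\end{proof}

The accuracy experiments of \cite{IO} measure errors in singular values and singular vectors. For these, Theorem~\ref{thm:main} gives bounds of high order in the first discarded singular value.

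\begin{coro}\label{cor}
Suppose that $\gamma_\lambda\le1$ for $\lambda=\sigma_{d+1}^2$. Let $1\le k\le d$ and $\rho=\sigma_{d+1}/\sigma_k$. Then
\[
\E\,\mathcal E_k\le\|A-(A)_k\|_{\rm F}^2+Kk(\rho^2+\eta)\sigma_{d+1}^2,\qquad
\E\,\frac{|\sigma_k-\sigma_k'|}{\sigma_k}\le Kk(\rho^4+\eta\rho^2).
\]
If in addition $\sigma_k>\sigma_{k+1}$, then
\[
\Big(\E\|(I-P_k')P_k\|_{\rm F}^2\Big)^{1/2}\le\frac{K\sqrt k\,(\rho^3+\sqrt\eta\,\rho^2)}{1-\sigma_{k+1}^2/\sigma_k^2}.
\]
\end{coro}

\begin{proof}
Theorem~\ref{thm:main} gives $\E\tr(P_k\Delta)\le Kk(\rho^2+\eta)\sigma_{d+1}^2$, so the first bound follows from \eqref{eq:Ek}. Since $G\preceq C$, we have $\sigma_j'\le\sigma_j$ for all $j$. Hence
\[
\sigma_k|\sigma_k-\sigma_k'|\le\sum_{j\le k}\big(\sigma_j^2-(\sigma_j')^2\big)\le\tr(P_kC)-\tr(P_kG)=\tr(P_k\Delta),
\]
which gives the second bound. Finally, $(\sigma_j^2I-G)u_j=\Delta u_j$. The projector $I-P_k'$ commutes with $G$, and the eigenvalues of $G$ on its range are at most $\sigma_{k+1}^2$. For $j\le k$ we therefore have
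\[
\|(I-P_k')u_j\|\le\frac{\|\Delta u_j\|}{\sigma_k^2-\sigma_{k+1}^2}.
\]
Theorem~\ref{thm:main} gives $\E\|\Delta u_j\|^2\le K\sigma_{d+1}^4(\rho^2+\eta)$. Square and sum over $j\le k$.
\end{proof}

The last upper bound makes no assumption on the coherence or on the block size. It pays for the lowest $7h$ levels one at a time, and for all the others at once.

\begin{thm}\label{thm:general}
Let $1\le k\le d$, and let $h=h_\lambda$ for $\lambda=\tau_k$. Then, for all $n\ge2$ and $q\ge1$, Algorithm~\ref{alg} satisfies
\[
\|\E\Delta\|\le(7h+K)\,\tau_k,\qquad
\E\,\mathcal E_k\le\Big(1+\frac{(7h+K)\,k}{d+1-k}\Big)\|A-(A)_k\|_{\rm F}^2.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:det}, the levels $p<7h$ contribute at most $7h\tau_k$ to $\|\E\Delta\|$. By \eqref{eq:split} and Lemmas~\ref{lem:conc} and~\ref{lem:key}, the other levels contribute at most
\[
K\lambda+8\lambda\sum_{p\ge7h}\delta_p^2\le K\lambda+K\lambda\sum_{p\ge7h}n^{2h-p}\le K\tau_k.
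\]
The second bound follows from the first and \eqref{eq:Ek}.
\end{proof}

\subsection{Consequences for the Parallel Cost}

In the cost model of \cite{IO}, the transmission cost is that of $qd(n-1)D$ numbers. To obtain the ratio $1+\epsilon$, $\epsilon\le1$, from \eqref{eq:worst} and \eqref{eq:Ek}, one takes $d$ of order $qk/\epsilon$. This makes the cost quadratic in $q$. If the columns have been placed at random and \eqref{eq:size} holds for $\lambda=\tau_k$, then Theorem~\ref{thm:general} gives the same ratio in expectation with $d$ of order $k/\epsilon$. The cost is then linear in $q$, and the rank has the same order as in the one-level method \cite{FSS,BKLW}.

\section{Sharpness of the Dependence on the Coherence}
\label{sec:lower}

One might hope that a random partition suffices by itself, so that the term $7h$ could be dropped from Theorem~\ref{thm:general}. We now show that it cannot. The dominant direction of our example is carried by columns of $s$ different sizes. Columns of each size are so rare that they are usually discarded before they meet one another.

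\begin{thm}\label{thm:lower}
Let $n=2$. There are absolute constants $c>0$ and $s_0$ with the following property. For all integers $s_0\le s\le q-s_0$ and $d\ge4s$ there is a real matrix $A$ with $d+1$ rows such that
\[
\sigma_1^2=cs,\qquad \sigma_2=\dots=\sigma_{d+1}=1,\qquad M\ell_1\le2^s,
\]
for which Algorithm~\ref{alg} has $\|\E\Delta\|\ge cs/2$. If $d\ge4q$, then with probability at least $1/2$ the columns of $U'$ are orthogonal to $u_1$, so that $\|A-P_d'A\|_{\rm F}^2=cs\,\|A-(A)_d\|_{\rm F}^2$.
\end{thm}

For this matrix $\tau_k=1$ for all $1\le k\le d$. Taking $d=4s$ gives $h=O(s)$, so the bound on $\|\E\Delta\|$ in Theorem~\ref{thm:general} is attained up to a constant factor. Taking $s=q-s_0$ shows that even the worst-case bound \eqref{eq:worst} is attained, up to a constant factor, under a random partition.

\begin{proof}
Let $c$ be a small power of two, to be fixed below, and let $s_0\ge2/c$. Let $e_0,\dots,e_d$ be the standard basis. The matrix $A$ has two kinds of columns.
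\begin{enumerate}
\item For each $j=1,\dots,d$ there are $m$ copies of $m^{-1/2}e_j$, where $m\ge M$ will be taken large.
\item For each $t=1,\dots,s$ there are $c2^{q-t}$ copies of $2^{(t-q)/2}e_0$. We call these the columns of scale $t$.
\end{enumerate}
The singular values are as stated, $u_1=e_0$, and $\ell_1\le\max_i\|a_i\|^2=2^{s-q}$.

\emph{Removing ties.} We study a modified recursion on diagonal matrices, whose entries we denote by $H_v(j)$, $G_v(j)$, and so on. In it, $G_v$ is obtained by setting the smallest entry of $H_v$ to zero if the minimum is attained only once, and $G_v=H_v$ otherwise. Identity \eqref{eq:sum} still holds. The recursion is symmetric in the indices $1,\dots,d$, and it agrees with the algorithm until some node has a repeated positive minimum.

At a node other than the root, $H_v(j)$ is a fixed multiple of the total squared norm of the columns in direction $e_j$ that lie in some proper subset of the leaves. For $j\ge1$ and a fixed nonempty proper subset, the number of these columns is a nondegenerate binomial variable. It is independent of the columns in other directions, and it takes each value with probability $O(m^{-1/2})$ as $m\to\infty$. Take a union bound over the finitely many nodes, pairs of indices and pairs of subsets. It shows that the two recursions agree at all nodes below the root with probability tending to $1$.

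\emph{The induction.} Let $v$ have level $p$. Let $X_v$ and $R_v\le X_v$ be the parts of $H_v(0)$ and $G_v(0)$ that come from columns of scale at most $p$. Let $B_v$ be the event that a column of larger scale lies below $v$. Then
\[
\Prob(B_v)\le\sum_{t>p}c2^{p-t}\le c,
\]
and $H_v(0)=X_v$ outside $B_v$. Call $v$ \emph{weak} if $\min_{j\ge1}H_v(j)\le1/4$. We claim that for $p\le\min\{q,d/4\}$,
\begin{equation}\label{eq:ind}
\E X_v^2\le81c,\qquad \Prob(v\text{ is weak})\le K_2c,\qquad \E R_v\le K_3c.
\end{equation}
The constants $K_2$ and $K_3$ will not depend on $c$, so we may assume that $K_3^2c\le1$ and $(K_2+16\cdot81)c\le1/4$. Suppose that \eqref{eq:ind} holds at all levels below $p$.

If $p=0$, then $X_v=0$. Otherwise let $w,w'$ be the children of $v$, and let $N_v$ count the columns of scale $p$ below $v$. Each of these contributes at most $1$ to $H_v(0)$, so
\[
X_v\le\tfrac12(R_w+R_{w'})+N_v,\qquad \E N_v^2\le2c.
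\]
If $p<q$, Lemma~\ref{lem:corr}(a) bounds the correlation of $R_w$ and $R_{w'}$ by $1/3$. Hence
\[
\E\big(\tfrac12(R_w+R_{w'})\big)^2\le K_3^2c^2+\tfrac23\cdot81c\le55c,
\]
and $\E X_v^2\le(\sqrt{55}+\sqrt2)^2c\le81c$. If $p=q$, then $N_v=0$, and the same bound follows by convexity.

For the second estimate, consider a node $w$ of level $i<p$. At most one entry of $E_w$ is nonzero, and that entry is at most $\min\{H_w(0),C_w(1)\}$. Since $\E C_w(1)=1$, symmetry gives $\E E_w(j)\le1/d$ for $j\ge1$. Also, $C_w(1)$ is independent of $B_w$, and $\E C_w(1)^2\le2$ because $m\ge M$. Thus
\[
\sum_{j\ge1}\E E_w(j)^2\le\E X_w^2+\E\big[C_w(1)^2\mathbf 1_{B_w}\big]\le83c.
\]
Put $F(j)=C_v(j)-H_v(j)$, which is the $j$th entry of the sum in \eqref{eq:sum} without its top level. For $j\ge1$ we have $\E F(j)\le p/d\le1/4$, and Lemma~\ref{lem:corr}(b) gives
\[
\sum_{j\ge1}\Var F(j)\le7\cdot83c\sum_{t\ge1}2^{-t/2}\le1410c.
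\]
If $v$ is weak, then for some $j\ge1$ either $C_v(j)<3/4$ or $F(j)-\E F(j)\ge1/4$. The first alternative has probability at most $c$ when $m$ is large. Chebyshev's inequality therefore proves the second estimate, with $K_2=1+16\cdot1410$.

Finally, if $X_v<1/4$, the event $B_v$ fails, and $v$ is not weak, then $H_v(0)$ is the unique smallest entry and $R_v=0$. By the Cauchy--Schwarz inequality,
\[
\E R_v\le4\E X_v^2+\big(\E X_v^2\cdot(1+K_2)c\big)^{1/2}\le K_3c,\qquad K_3=324+9\sqrt{1+K_2}.
\]
This completes the induction.

\emph{Conclusion.} At level $s$ we have $G_v(0)=R_v$. In the algorithm, $G$ is dominated by the average of the $G_v$ over this level, and $e_0^*Ge_0\le cs$ always. Hence
\[
e_0^*(\E\Delta)e_0\ge cs-K_3c-o(1)\qquad\text{as }m\to\infty.
\]
This is at least $cs/2$ if $s_0>2K_3$ and $m$ is large. If $d\ge4q$, then \eqref{eq:ind} also holds at the root $v$, where $H_v(0)=X_v$. With probability at least $1-(K_2+16\cdot81)c\ge3/4$, the root is not weak and $X_v<1/4$. For large $m$, with probability at least $1/2$ this happens and the two recursions agree below the root. The last truncation then discards exactly the direction $e_0$.
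\end{proof}

\section{Concluding Remarks}
\label{sec:end}

Under a random partition, the expected error of the hierarchical SVD is controlled by the number of levels whose nodes are too small to represent the matrix. However many further levels there are, they add only a constant to the bound. When the leaves already satisfy \eqref{eq:size} at $\lambda=\sigma_{d+1}^2$, the dominant singular values and well separated singular subspaces are computed to fourth and third order, up to the terms in $\eta$.

The analysis has limits. It assumes exact arithmetic and a balanced tree, since Lemma~\ref{lem:key} needs all nodes of a level to have the same distribution. It controls $\|\E\Delta\|$ and $\|\E[\Delta^2]\|$, which suffices for the Frobenius errors above, but it does not give a depth-independent bound on $\E\|\Delta\|$. The constants are large and have not been optimized, so the results give orders of magnitude and not numerical predictions for the experiments in \cite{IO}. Finally, Theorem~\ref{thm:lower} lets $d$ grow with $s$, and the optimal dependence on the coherence for a fixed rank $d$ is not determined here.

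\end{document}
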